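# Minimax rates for efficiency scores when the limit distribution of DEA is known

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit distribution of a data envelopment analysis (DEA) efficiency score involves a single unknown constant $\kappa$. We find how accurately the score can be estimated when $\kappa$ is given. We consider smooth frontiers with a common constant Hessian determinant, a uniform smoothness bound of order $\beta\in[1,2]$, and data uniform in a layer along the frontier. For $p$ inputs and $q$ outputs put $d=p+q-1$. If $d\ge3$, $\beta\le2-2/d$, and the determinant and the sampled patch are small enough, the minimax rate is $n^{-\beta/(\beta+d-1)}$. If in addition $\beta<2-2/d$, the confidence interval based on the true limit distribution has worst-case coverage tending to zero. If $d\le2$ or $\beta>2-2/d$, that interval is asymptotically valid uniformly, and the minimax rate is $n^{-1+o(1)}$.

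KEYWORDS. Data envelopment analysis, efficiency scores, minimax lower bound, uniform coverage, Monge–Ampère equation.

## 1 Introduction

Let $\Psi$ be a convex production set with $p$ inputs and $q$ outputs, and let $d=p+q-1$ be the dimension of its frontier. DEA estimates the efficiency score of a unit by replacing $\Psi$ with the convex free disposal hull of a sample. Jeong (2004) showed that the limit distribution of the error, multiplied by $n^{2/(d+2)}$, depends on the model through one number $\kappa$. This number is formed from the density at the frontier and the determinant of the frontier's Hessian. He derived a bias correction and confidence intervals, and singled out the estimation of $\kappa$ as the remaining difficulty. To see how far this approach can go, we give the analyst the exact value of $\kappa$.

Convergence rates for DEA were obtained by Kneip, Park and Simar (1998). Limit distributions are due to Gijbels, Mammen, Park and Simar (1999), Jeong (2004), Jeong and Park (2006) and Kneip, Simar and Wilson (2008). Lower bounds for boundary estimation are in Korostelev, Simar and Tsybakov (1995) and Härdle, Park and Tsybakov (1995), and the classical rate at smoothness $\beta$ is $n^{-\beta/(\beta+d)}$. These bounds use local perturbations which change the curvature, so they do not apply when $\kappa$ is known.

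We work in a class where every frontier is infinitely differentiable and $\kappa$ is the same known constant at all points of all frontiers. The outcome depends on the order $\beta$ of smoothness that is controlled uniformly.

- Suppose $d\ge3$ and $\beta\le2-2/d$, and that two fixed constants of the class are small enough. Then the minimax rate is $n^{-\beta/(\beta+d-1)}$. This is the classical rate with one dimension removed. It is attained by ordinary DEA, which does not use $\kappa$. For $\beta<2-2/d$ it is slower than the rate $n^{-2/(d+2)}$ that holds in each single model, and Jeong's interval is not uniformly valid even with the true $\kappa$.
- Suppose $d\le2$ or $\beta>2-2/d$. Then the interval is asymptotically valid uniformly, and the minimax exponent is $1$.

For $d\ge 3$ the exponent thus jumps from $2/(d+2)$ to $1$ at $\beta=2-2/d$.

This threshold is known in the regularity theory of the Monge–Ampère equation (Pogorelov, 1978; Urbas, 1988; Caffarelli, 1990). Singular solutions were also constructed by Caffarelli (1993), Mooney (2015) and Caffarelli and Yuan (2022). A statistical lower bound needs more than a singular solution. It needs two exact solutions that differ at a point but are extremely close in $L^1$, although two solutions that agree outside a compact set must coincide. The construction of such a pair, with the optimal $L^1$ distance, is the main step of this paper.

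## 2 DEA Estimator and the Model

Fix $(x_0,y_0)\in\mathbb R^{p+q}$ with positive coordinates, and let $\theta=\inf\{\vartheta>0\mid(\vartheta x_0,y_0)\in\Psi\}$.

ASSUMPTION 1. $\Psi\subset\mathbb R_+^{p+q}$ is closed, convex and free disposable.

The DEA estimator $\hat\theta$ is defined in the same way from $\widehat\Psi$, the smallest convex free disposable set containing the $n$ observations. Clearly $\hat\theta\ge\theta$.

We use the coordinates of Jeong (2004). Let $w=x\cdot x_0/|x_0|$. Let $z\in\mathbb R^d$ list the coefficients of $x$ along an orthonormal basis of $x_0^\perp$, followed by $y-y_0$. Then $\Psi=\{w\ge g(z)\}$ for a convex function $g$ with values in $[0,\infty]$, and $\theta=g(0)/|x_0|$. Fix $a,b,\gamma,L>0$ and $\beta\in[1,2]$, and put $B=\{|z|<a\}$.

ASSUMPTION 2. The function $g$ is finite on $B$. The observations $(z_i,w_i)$ are independent and uniform on the layer $\{z\in B,\ g(z)\le w\le g(z)+b\}$, where their density is $f_0=1/(b|B|)$.

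ASSUMPTION 3. On $B$, $g$ is infinitely differentiable, $\det\nabla^2g=\gamma$, and
$$g(\tilde z)-g(z)-\nabla g(z)\cdot(\tilde z-z)\le L|\tilde z-z|^\beta\qquad(z,\tilde z\in B).$$

For $\beta=1$ the inequality follows from a bound on the slope. For $\beta>1$ it follows from a Hölder bound of order $\beta-1$ on the slope.

Let $\mathcal P_\beta$ be the class of models satisfying Assumptions 1–3. All of them have the same
$$\kappa=(2^{-d}\gamma/f_0^2)^{1/(d+2)}.$$
Let $\Pi$ be a Poisson process of unit intensity on $\{w\ge|z|^2\}$, and put $\xi=\inf\{w\mid(0,w)\in\operatorname{conv}\Pi\}$. In each model Jeong's limit theorem reads
$$T_n:=\kappa^{-1}n^{2/(d+2)}|x_0|(\hat\theta-\theta)\longrightarrow\xi\quad\text{in distribution}.\tag{1}$$
His curvature condition is stated for $\theta$ rather than $g$. The proof of Theorem 3(ii), applied to a single model, verifies (1) under our assumptions.

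Choose $0\le\xi_-<\xi_+<\infty$ and write $P(\xi_-\le\xi\le\xi_+)=1-\alpha$. The resulting interval, computed with the true $\kappa$, is
$$I_n=\hat\theta-\kappa n^{-2/(d+2)}|x_0|^{-1}[\xi_-,\xi_+].$$

We call $d\ge3$, $\beta\le2-2/d$ the *singular case*, and its complement the *regular case*. Put
$$\nu=1+\max\{d/2,\ (d-1)/\beta\}.$$
Thus $1/\nu=\beta/(\beta+d-1)$ in the singular case, and $1/\nu=2/(d+2)$ in the regular case. The letters $c,C$ denote positive constants that depend neither on $n$ nor on the model in $\mathcal P_\beta$.

## 3 Main Results

### 3.1 An upper bound for DEA

For a convex function $u$ on an open convex set $\Omega\subset\mathbb R^d$, the Monge–Ampère measure $\mathcal Mu(E)$ is the volume of the set of subgradients of $u$ at points of $E$. It has density $\det\nabla^2u$ where $u$ is twice continuously differentiable. We identify measures with their densities. A *section* is a set $\{u<\ell+h\}$, where $\ell$ is a supporting affine function and $h>0$. We use the following standard facts; see Figalli (2017).

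- **(F1)** $\mathcal M$ is weakly continuous under locally uniform convergence. Let $\Omega$ be bounded and let $u,\tilde u\in C(\overline\Omega)$ be convex. If $\mathcal Mu\ge\mathcal M\tilde u$, and $u\le\tilde u$ on $\partial\Omega$, then $u\le\tilde u$. For every convex $\varphi\in C(\overline\Omega)$ there is a unique convex $u\in C(\overline\Omega)$ with $\mathcal Mu=\gamma$ and $u=\varphi$ on $\partial\Omega$ (Mooney, 2015, Lemma 4.1).
- **(F2)** If $\Omega$ is bounded and $\mathcal Mu\ge\gamma$, a section of height $h$ has volume at most $C_d\gamma^{-1/2}h^{d/2}$ (Mooney, 2015, Lemma 2.2).
- **(F3)** If $\Omega$ is bounded and $u=0$ on $\partial\Omega$, then $|\min u|^d\le C_d|\Omega|\,\mathcal Mu(\Omega)$ (Mooney, 2015, Lemma 2.5).
- **(F4)** If $\mathcal Mu=\gamma$, a contact set $\{u=\ell\}$ is a single point or has no extreme point in $\Omega$ (Caffarelli, 1990). If $d\le2$, it is a single point.
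- **(F5)** Let $\mathcal Mu=\gamma$. Suppose a section has closure in $\Omega$ and lies between concentric balls of radii $r_1<r_2$. Then $u$ is infinitely differentiable on the section. On the concentric ball of radius $r_1/2$, its derivatives of order $j\ge2$ are bounded in terms of $d,j,\gamma,r_1,r_2$.

**Lemma 1** *There are $c,h_0>0$ such that, for all models in $\mathcal P_\beta$, all $n$ and $0<h\le h_0$,*
$$P\{|x_0|(\hat\theta-\theta)>h\}\le2\exp(-cnh^\nu).$$

*Proof.* It suffices to bound the probability that $(0,g(0)+h)$ is outside the convex hull of the sample. After an affine change of $w$ we may assume $0\le g(z)\le L|z|^\beta$ on $B$.

Take a closed half-space with $(0,h)$ on its boundary. If it contains a set $\{e\cdot z\ge0,\ w\ge h\}$, its probability is at least $1/4$ for $h\le b/2$. Otherwise it equals $\{w\le\ell(z)\}$, with $\ell$ affine and $\ell(0)=h$. Put $S=\{z\in B\mid g(z)<\ell(z)\}$. As $\ell-g$ is concave, the probability is at least $f_0h|S|/(d+1)$.

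If $S\subset\{|z|\le a/2\}$, then (F3) gives $|S|\ge ch^{d/2}$. If not, $S$ contains a point of norm $a/2$. It also contains the half-ball $\{|z|<(h/L)^{1/\beta},\ \nabla\ell\cdot z\ge0\}$, so $|S|\ge ch^{(d-1)/\beta}$ by convexity. Hence every closed half-space containing $(0,h)$ has probability at least $ch^\nu$.

Hayakawa, Lyons and Oberhauser (2023) proved the following. If every closed half-space of $\mathbb R^{d+1}$ containing a point has probability at least $\pi>0$, then for some $N\le(3d+4)/\pi$ the hull of $N$ observations contains the point with probability at least $1/2$. Splitting the sample into blocks of size $N$ completes the proof. ∎

### 3.2 Two frontiers with the same curvature

In this subsection we are in the singular case, and constants depend only on $d$ and $\beta$. Put $k=d-1\ge2$ and write $z=(\zeta,s)\in\mathbb R^k\times\mathbb R$ and $r=|\zeta|$. Let $\Sigma=\{|s|<1\}$ and $K=\{|z|\le1/2\}$.

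**Lemma 2** *There are $\varepsilon_0,\delta_0,C>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\delta_0$, there are infinitely differentiable convex functions $u_0,u_1$ on $\Sigma$ with $\det\nabla^2u_i=\varepsilon$, $\nabla u_i(0)=0$, and $|u_i|+|\nabla u_i|\le C$ on $K$, such that for $z,\tilde z\in K$:*

(a) $u_1(0)-u_0(0)\ge\delta^\beta/8$;

(b) $u_i(z)-u_i(0)\ge|\zeta|^\beta/4-C\delta^\beta$;

(c) $\int_K|u_1-u_0|\le C\delta^{\beta+k}$;

(d) $u_i(\tilde z)-u_i(z)-\nabla u_i(z)\cdot(\tilde z-z)\le C|\tilde z-z|^\beta$.

Steps 2 and 3 of the proof follow the method of subsolutions used by Caffarelli (1993) and Mooney (2015). Step 5 adapts the averaging over symmetries of Bedford and Taylor (1976). Step 4 is the localization estimate on which the lower bound rests.

*Proof.* We use the partial Legendre transform. Suppose that $u(\zeta,s)=\max_{\rho\ge0}\{\rho r-v(\rho,s)\}$, and that $v$ is smooth with $v_{\rho\rho}>0$ near the maximizer $\rho>0$. Then $r=v_\rho$, $u_r=\rho$ and $u_{rr}u_{ss}-u_{rs}^2=-v_{ss}/v_{\rho\rho}$. Therefore
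$$\det\nabla^2u=\frac{-v_{ss}}{(v_\rho/\rho)^{k-1}v_{\rho\rho}}.\tag{2}$$

*Step 1: boundary data.* Let $(\rho_0,m)=(0,\beta/(\beta-1))$ if $\beta>1$, and $(\rho_0,m)=(1,3)$ if $\beta=1$. Then $m>2$ and
$$\{t^{m-1}/(\rho_0+t)\}^{k-1}\le t^2\qquad(0<t\le1).\tag{3}$$
For $\beta=1$ this holds because $k\ge2$. For $\beta>1$ it says $(m-2)(k-1)\ge2$, which is equivalent to $\beta\le2-2/d$.

From now on $t=\rho-\rho_0$. Put $\eta=\delta^{1/(m-1)}$, $\rho_1=\rho_0+\eta$ and $h=\delta\rho_1$, and choose $\delta_0$ so that $\eta\le1/2$. Then $\delta^\beta\le h\le2\delta^\beta$ and $\eta^m\le h$. Define $G$ on $[0,\infty)$ by $G(0)=\eta^m$ and
$$G'(\rho)=\begin{cases}0,&t\le0,\\ t^{m-1},&0\le t\le1,\\ t,&t\ge1.\end{cases}$$

For $i=0,1$ let $A_i$ be the $C^1$ function that equals $G$ on $[\rho_1,\infty)$ and whose derivative on $[0,\rho_1]$ is the broken line through
$$(0,0),\qquad(\rho_1/2,\ (2i+1)\delta/4),\qquad(\rho_1,\delta).$$
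Each $A_i$ is strictly convex, and
$$|A_i-G|\le h,\qquad0\le A_0-A_1\le A_0(0)-A_1(0)=h/4.$$

Let $\varphi_i(\zeta)=\max_{\rho\ge0}\{\rho r-A_i(\rho)\}$, which we also regard as a function of $r$. Then $|\varphi_0-\varphi_1|\le h/4$, and $\varphi_0=\varphi_1$ for $r\ge\delta$.

The derivative $\varphi_i'$ is the inverse of $A_i'$. It is a broken line on $[0,\delta]$, equals $\rho_0+r^{1/(m-1)}$ on $[\delta,1]$, and equals $\rho_0+r$ beyond. Hence $\varphi_i\ge r^2/2-C$, and the eigenvalues of $\nabla^2\varphi_i$ satisfy, almost everywhere,
$$\varphi_i''(r)+\varphi_i'(r)/r\le C\{1+(r+\delta)^{\beta-2}\}.\tag{4}$$
It follows that
$$\varphi_i(\zeta+e)+\varphi_i(\zeta-e)-2\varphi_i(\zeta)\le C|e|^\beta\qquad(|e|\le1).\tag{5}$$
To see this, use the Hessian bound when $r\ge2|e|$, and the bound $\varphi_i'\le C(r+r^{\beta-1})$ otherwise.

*Step 2: subsolutions.* Set
$$V_i(\rho,s)=A_i(\rho)+\tfrac18(1-s^2)G(\rho),\qquad\underline u_i(\zeta,s)=\max_{\rho\ge0}\{\rho r-V_i(\rho,s)\}.$$
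The function $\underline u_i$ is continuous on $\overline\Sigma$. It is convex because $V_i$ is concave in $s$. It grows quadratically in $r$, and $\underline u_i\le\varphi_i$ with equality at $s=\pm1$.

Drop the index $i$. For $t\le1$ put $\bar t=\max(t,\eta)$. The definitions give
$$V_{\rho\rho}\le C\bar t^{\,m-2},\qquad V_\rho/\rho\le C\bar t^{\,m-1}/(\rho_0+\bar t),\qquad G\ge\bar t^{\,m}/m.$$
So $(V_\rho/\rho)^{k-1}V_{\rho\rho}\le CG$ by (3). This also holds for $t\ge1$, where the left side is bounded and $G\ge1/m$.

As $-V_{ss}=G/4$, formula (2) gives $\det\nabla^2\underline u\ge c$ outside the axis and finitely many hypersurfaces. Hence $\mathcal M\underline u\ge\varepsilon$ if $\varepsilon_0\le\min(c,1)$.

*Step 3: solutions, and proof of (a) and (b).* Let $u_i^R$ solve $\mathcal Mu=\varepsilon$ in the cylinder $\{r<R,\ |s|<1\}$ with boundary values $\varphi_i(\zeta)$. By (F1), $\underline u_i\le u_i^R\le\varphi_i$. Also by (F1), $u_i^R$ is radial in $\zeta$, even in $s$, and nonincreasing in $R$. Its limit $u_i$ as $R\to\infty$ satisfies $\mathcal Mu_i=\varepsilon$ and $\underline u_i\le u_i\le\varphi_i$ on $\Sigma$.

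The limit is maximal in the following sense:
$$U\in C(\overline\Sigma)\text{ convex},\quad\mathcal MU\ge\varepsilon,\quad U\le\varphi_i\text{ at }s=\pm1\quad\Longrightarrow\quad U\le u_i.\tag{6}$$
Indeed, convexity in $s$ gives $U\le\varphi_i$ on $\Sigma$, so $U\le u_i^R$ for every $R$.

We next show that $u_i^R$ and $u_i$ are strictly convex. Let $\ell$ support one of them at an interior point $z$. Suppose that the contact set, a compact subset of the closed domain, is not $\{z\}$. By (F4) its extreme points lie on the boundary. For $u_i^R$ they cannot all have $r=R$, because $u_i^R(z)<\varphi_i(R)$. So one of them is in the relative interior of a face $s=\pm1$.

At that point $\varphi_i-\ell$ attains its minimum $0$ over the face. By (4), $\varphi_i-\ell<\tau$ on a $k$-dimensional disc of radius proportional to $\sqrt\tau$, for small $\tau$ and fixed $\delta$. The cone joining this disc to $z$ has volume proportional to $\tau^{k/2}$, and its interior lies in the section of height $\tau$. This contradicts (F2) as $\tau\to0$.

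By (F5), $u_i^R$ and $u_i$ are therefore infinitely differentiable in the interior. Symmetry gives $\nabla u_i(0)=0$. Since $|u_i|\le C$ on $\{|z|\le3/4\}$, convexity bounds $\nabla u_i$ on $K$.

We have $u_0(0)\le-A_0(0)$ and $u_1(0)\ge-A_1(0)-\eta^m/8$. So $u_1(0)-u_0(0)\ge h/8$, which gives (a). For (b), use $u_i(0)\le h$ and $u_i\ge\rho r-\frac98G(\rho)-h$ with $\rho=r^{\beta-1}$.

*Step 4: proof of (c).* For $R\ge2$ let
$$v_i(\rho,s)=\max_{0\le r\le R}\{\rho r-u_i^R(r,s)\}.$$
Then $A_i\le v_i\le V_i$ for $t\le2$. For $|s|<1$ the maximizer $r_i(\rho,s)$ is unique, equals $\partial_\rho v_i$, and is nondecreasing in $\rho$. By convexity in $\rho$,
$$r_i(\rho,s)\le\{V_i(\rho+t,s)-A_i(\rho)\}/t\le C_1t^{m-1}\qquad(\eta\le t\le1),\tag{7}$$
where $C_1\ge2$ does not depend on $R$. Take $R>C_1$ and define
$$N=(m-1)(k+1),\qquad\chi(t)=1+t^{-N}(1-t)_+^3,\qquad\psi(\rho,s)=2\eta^{m+N}\chi(t)(2-s^2).$$
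The function $\chi$ is $C^2$, nonincreasing and constant for $t\ge1$, and it satisfies $t^2|\chi''|\le C\chi$. We claim that
$$|v_0-v_1|\le\psi\qquad(t\ge\eta,\ |s|\le1).\tag{8}$$

At $s=\pm1$ we have $v_0=v_1$, because the maximizers are at least $\delta$. At $t=\eta$ we have $|v_0-v_1|\le G(\rho_1)/8\le\eta^m/4\le\psi$. As $\rho\to\infty$, uniform continuity of $u_i^R$ gives $v_i-\rho R+\varphi_i(R)\to0$ uniformly in $s$, so $v_0-v_1\to0$.

Thus, if $v_0-v_1-\psi$ is positive somewhere, it has a positive maximum at a point with $t>\eta$ and $|s|<1$. There $r_0-r_1=\psi_\rho\le0$.

If $r_1=R$, then $t>1$ by (7). So $\psi_\rho=0$, $r_0=R$ and $v_0=v_1$, which is impossible. Also $r_0>0$, since $\rho>0$ and $\partial_ru_0^R=0$ on the axis. Hence $0<r_0\le r_1<R$, and both $v_i$ are smooth near the point. With $H_i=(r_i/\rho)^{k-1}$, formula (2) gives
$$(v_i)_{ss}+\varepsilon H_i(v_i)_{\rho\rho}=0.$$
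We have $H_0\le H_1$ and $(v_1)_{\rho\rho}>0$. The second order conditions at the maximum therefore give
$$\begin{aligned}0&=(v_0)_{ss}+\varepsilon H_0(v_0)_{\rho\rho}\\&\le(v_1)_{ss}+\varepsilon H_0(v_1)_{\rho\rho}+\psi_{ss}+\varepsilon H_0\psi_{\rho\rho}\\&\le\psi_{ss}+\varepsilon H_0\psi_{\rho\rho}.\end{aligned}$$
If $t\ge1$, then $\psi_{\rho\rho}=0$. If $t<1$, then $H_0\le Ct^2$ by (7) and (3). In both cases the last line is at most $-4\eta^{m+N}\chi(t)(1-C\varepsilon)$, which is negative for small $\varepsilon_0$. This contradiction proves $v_0-v_1\le\psi$. Exchanging the indices gives (8).

Now let $C_1\delta<r\le1$, $|s|<1$ and $\rho=\partial_ru_1^R(r,s)$. By (7) and the monotonicity of $r_1$, we have $t\ge(r/C_1)^{1/(m-1)}>\eta$. Therefore
$$(u_1^R-u_0^R)(r,s)\le(v_0-v_1)(\rho,s)\le Ch(\delta/r)^{k+1}.$$
The same holds with the indices exchanged. By (F1) we also have $|u_1^R-u_0^R|\le h/4$ everywhere. Letting $R\to\infty$ and integrating over $K$ gives the bound $Ch\delta^k$, which proves (c).

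*Step 5: proof of (d).* Drop the index and put $D(z;e)=u(z+e)-u(z)-\nabla u(z)\cdot e\ge0$. Recall that $\det^{1/d}$ is concave on positive definite matrices.

For $e=(e',0)$ with $|e'|\le1$, the average of $u(\cdot+e)$ and $u(\cdot-e)$ has Hessian determinant at least $\varepsilon$. So (5) and (6) give
$$D(z;(e',0))\le C|e'|^\beta.\tag{9}$$

To control one more direction, define for small $|\lambda|$
$$u^\lambda(\zeta,s)=(1+\lambda s)\,u\Big(\frac{\zeta}{1+\lambda s},\frac{s+\lambda}{1+\lambda s}\Big).$$
This function is convex on $\Sigma$, and $\det\nabla^2u^\lambda=\varepsilon(1-\lambda^2)^2(1+\lambda s)^{-d-2}$. Thus $\bar u=(u^\lambda+u^{-\lambda})/2$ satisfies
$$(\det\nabla^2\bar u)^{1/d}\ge\varepsilon^{1/d}(1-\lambda^2).$$
The second derivative of $l\mapsto l\varphi(r/l)$ is $r^2l^{-3}\varphi''(r/l)$. By (4), therefore, $\bar u\le\varphi+C_2\lambda^2(1+r^2)$ at $s=\pm1$, for some $C_2\ge1$.

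Let $Q=r^2/4+4^ds^2$. Then $(\det\nabla^2Q)^{1/d}\ge2$, and $Q-\varphi\le C-r^2/4$ at $s=\pm1$. Put $\mu=4C_2\lambda^2$, with $\lambda$ so small that $\mu\le1/2$. The function $(1-\mu)\bar u+\mu Q$ has Hessian determinant at least $\varepsilon$, and it is at most $\varphi+C\lambda^2$ at $s=\pm1$. By (6) it is at most $u+C\lambda^2$. Hence $\bar u-u\le C\lambda^2$ on $K$.

With $E=(-s\zeta,\,1-s^2)$ we have the identity
$$2(\bar u-u)(z)=\sum_\pm(1\pm\lambda s)\,D\Big(z;\frac{\pm\lambda E}{1\pm\lambda s}\Big).$$
So $D(z;\tau E)\le C\tau^2$ for $z\in K$ and $|\tau|\le c$.

Since $1-s^2\ge3/4$ on $K$, every $e$ can be written as $(e',0)+\tau E$ with $|e'|+|\tau|\le C|e|$. By convexity and (9),
$$D(z;e)\le\tfrac12D(z;(2e',0))+\tfrac12D(z;2\tau E)\le C|e|^\beta\qquad(|e|\le c).$$
For larger $e$ with $z+e\in K$, the gradient bound suffices. ∎

### 3.3 The lower bound

We now turn $u_0$ and $u_1$ into production frontiers. For $z\in B$ define
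$$g_i(z)=|x_0|/2+(z^{(p)}+\dots+z^{(d)})+\omega\,u_i(z/2a),$$
where the sum runs over the $q$ output coordinates. Take $a\le a_0$, with $a_0$ depending only on $(x_0,y_0)$. Then choose $\omega>0$, independently of $\varepsilon$ and $\delta$, so small that:

- the graph of $g_i$ over $B$ lies in the open positive orthant;
- the inequality of Assumption 3 holds, which is possible by Lemma 2(d);
- for each $\tilde z\in B$, the function $w-\nabla g_i(\tilde z)\cdot z$ increases in every input and decreases in every output.

The last property holds strictly at $\omega=0$, and it persists because $\nabla u_i$ is bounded on $K$.

Let $\Psi_i$ be the set of points of $\mathbb R_+^{p+q}$ lying on or above all tangent planes of $g_i$. It satisfies Assumption 1, and its frontier over $B$ is $g_i$. Put $\gamma_0=\omega^d(2a)^{-2d}\varepsilon_0$. For $\gamma\le\gamma_0$, the choice $\varepsilon=\varepsilon_0\gamma/\gamma_0$ gives $\det\nabla^2g_i=\gamma$. We obtain two models $P_0,P_1\in\mathcal P_\beta$, with scores $\theta_0,\theta_1$. By Lemma 2(a) and (c),
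$$\theta_1-\theta_0\ge c\delta^\beta,\qquad\mathrm{TV}(P_0,P_1)\le f_0\int_B|g_1-g_0|\le C\delta^{\beta+d-1}.\tag{10}$$
Here TV is the total variation distance between the laws of one observation.

**Theorem 1** *Let $d\ge3$, $1\le\beta\le2-2/d$, $a\le a_0$ and $\gamma\le\gamma_0$. Then the minimax rate for $\theta$ over $\mathcal P_\beta$ is $n^{-\beta/(\beta+d-1)}$. More precisely, there is $c>0$ such that the following hold for all $n$ and $0<\tau<1$, with $\Delta_n=c(\tau/n)^{\beta/(\beta+d-1)}$.*

(i) *Every estimator $\tilde\theta$ satisfies $\sup_{\mathcal P_\beta}P\{|\tilde\theta-\theta|\ge\Delta_n\}\ge(1-\tau)/2$.*

(ii) *Every interval with coverage at least $1-\alpha$ throughout $\mathcal P_\beta$ has, in some model, length at least $2\Delta_n$ with probability at least $1-2\alpha-\tau$.*

*Moreover, $\hat\theta-\theta=O_P(n^{-\beta/(\beta+d-1)})$ uniformly over $\mathcal P_\beta$.*

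*Proof.* Take $\delta$ to be a small constant multiple of $(\tau/n)^{1/(\beta+d-1)}$. By (10), the laws of the two samples are within $\tau$ in total variation, while $\theta_1-\theta_0\ge2\Delta_n$.

The events $\{|\tilde\theta-\theta_i|<\Delta_n\}$ are disjoint. So their probabilities under the respective models add up to at most $1+\tau$, which proves (i). An interval as in (ii) contains both $\theta_0$ and $\theta_1$ with $P_0$-probability at least $1-2\alpha-\tau$. The last assertion is Lemma 1. ∎

The lower bound passes to every larger class. The proof of Lemma 1 remains valid if we only assume $\det\nabla^2g\le\gamma$ and a fixed positive lower bound for the density on the layer. Hence the minimax rate is the same in that much wider model: in the setting of Theorem 1, exact knowledge of $\kappa$ gives no better rate than these two inequalities.

**Theorem 2** *Under the conditions of Theorem 1, for all large $n$,*
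$$\inf_{\mathcal P_\beta}P(\theta\in I_n)\le C(\kappa\xi_+)^\nu\,n^{1-2\nu/(d+2)},$$
*where $C$ does not depend on $\gamma$. The bound tends to zero if $\beta<2-2/d$. If $\beta=2-2/d$, it is a constant multiple of $\gamma^{1/2}$, and so is below any positive nominal level for small $\gamma$.*

*Proof.* Let $h=\kappa\xi_+n^{-2/(d+2)}$, and take the model $P_0$ with $\delta^\beta=h$. By Lemma 2(b), the half-space
$$\{w\le g_0(0)+\nabla g_0(0)\cdot z+h\}$$
has probability at most $Ch^{1+k/\beta}=Ch^\nu$. Its complement in the orthant is convex and free disposable. So if the half-space contains no observation, it does not meet $\widehat\Psi$. Then $|x_0|(\hat\theta-\theta)>h$ and $\theta\notin I_n$. The coverage is therefore at most $Cnh^\nu$.

Finally, $\nu>(d+2)/2$ if $\beta<2-2/d$. If $\beta=2-2/d$, then $\nu=(d+2)/2$ and $\kappa^\nu=(2^{-d}\gamma)^{1/2}/f_0$. ∎

### 3.4 The regular case

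We now show that the restrictions on $d$ and $\beta$ in Theorems 1 and 2 are sharp. No smallness of $a$ or $\gamma$ is needed here.

**Lemma 3** *In the regular case there is $a_1>0$ such that, for every $j\ge2$, the derivatives of $g$ of order $j$ are bounded on $\{|z|\le a_1\}$, uniformly over $\mathcal P_\beta$.*

*Proof.* Let $u=g-g(0)-\nabla g(0)\cdot z$, so that $0\le u\le L|z|^\beta$. We claim that $\min_{|z|=a/2}u\ge h_1$ for some $h_1>0$ independent of the model.

If not, a locally uniform limit of such functions satisfies the same bounds, has $\mathcal Mu=\gamma$, and vanishes at $0$ and at a point of norm $a/2$. For $d\le2$ this contradicts (F4). For $\beta>2-2/d$, convexity gives $|\{u<h\}|\ge ch^{(d-1)/\beta}$ for small $h$, which contradicts (F2).

Thus $\{u<h_1\}$ lies between the balls of radii $(h_1/L)^{1/\beta}$ and $a/2$, and (F5) applies. ∎

**Theorem 3** *Let $d\le2$ or $\beta>2-2/d$, and suppose $\mathcal P_\beta$ is not empty.*

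(i) *For every integer $j\ge2$, some estimator of $\theta$ has error $O_P(n^{-j/(j+d)})$ uniformly over $\mathcal P_\beta$. No estimator has error $o_P(n^{-1})$ uniformly.*

(ii) *The convergence in (1) holds in total variation, uniformly over $\mathcal P_\beta$. In particular, $P(\theta\in I_n)\to1-\alpha$ uniformly.*

*Proof.* (i) We use a polynomial envelope in the manner of Hall, Park and Stern (1998). Let $J$ be the cube of side $l=n^{-1/(j+d)}$ centred at $0$. Among polynomials $F$ of degree less than $j$ with $F(z_i)\le w_i$ for all $z_i\in J$, let $\tilde F$ maximize $\int_JF$. Put $\tilde F=0$ if there is no maximizer. By Lemma 3, a shifted Taylor polynomial $F_0$ satisfies $0\le g-F_0\le Cl^j$ on $J$, so it is feasible.

There is a partition of $J$ into a fixed number of equal subcubes with the following property. Any polynomial $H$ of degree less than $j$ with $\int_JH\ge0$ is at least $c\sup_J|H|$ throughout one subcube. This follows by rescaling to the unit cube, where those $H$ with $\sup|H|=1$ form a compact equicontinuous family with positive maxima.

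Fix $M>0$. For large $n$, with probability at least $1-Ce^{-cM}$, each subcube contains some $z_i$ with $w_i-g(z_i)\le Ml^j$. Then every feasible $F$ with $\int_JF\ge\int_JF_0$ satisfies $c\sup_J|F-F_0|\le(M+C)l^j$. So the maximizer exists, and $\tilde F(0)/|x_0|$ has the stated error.

For the second assertion, translate $\Psi$ by $b/(2n)$ in the $w$ direction. The new model is in $\mathcal P_\beta$, and the laws of the two samples are within $1/2$ in total variation.

(ii) We rescale as in Jeong and Park (2006). With $h_n=\kappa n^{-2/(d+2)}$, replace $(z,w)$ by
$$\Big(h_n^{-1/2}\{\tfrac12\nabla^2g(0)\}^{1/2}z,\ \ h_n^{-1}\{w-g(0)-\nabla g(0)\cdot z\}\Big).$$
The density on the layer becomes $1/n$. By Lemma 3 and $\det\nabla^2g=\gamma$, the eigenvalues of $\nabla^2g(0)$ are bounded above and below. So the rescaled frontier converges to $|z|^2$ on compact sets, uniformly over $\mathcal P_\beta$.

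Fix $R$ and let $W_R=\{|z|\le R,\ 0\le w\le R^2\}$. By the Poisson approximation to the binomial distribution, the sample and $\Pi$ can be coupled to agree on $W_R$ with probability tending to one uniformly.

Almost surely, the lower hull of $\Pi$ is locally polyhedral. So $(0,\xi)$ is a convex combination of finitely many points of $\Pi$, and some affine $\ell$ with $\ell(0)=\xi$ lies on or below $\Pi$. With probability tending to one as $R\to\infty$, these points lie in $W_R$ and $\ell<R^2-1$ on $\{|z|\le R\}$. Suppose that this happens and that the coupling succeeds.

For large $n$ the frontier exceeds $\ell$ on $\{|z|=R\}$, and by convexity also outside. Thus $\Psi\cap\{w\le\ell\}\subset W_R$, and the whole sample lies in $\{w\ge\ell\}$.

Starting from the origin, we can leave $W_R$ within $\Psi$ by raising any one input or lowering any one output. Hence $w-\ell(z)$ increases in all these directions, and $\widehat\Psi\subset\{w\ge\ell\}$. As $(0,\xi)\in\widehat\Psi$, we get $T_n=\xi$. Let $n\to\infty$ and then $R\to\infty$. ∎

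## 4 An Illustration

The simulation in Jeong (2004) has $p=q=2$. This gives $d=3$, the smallest dimension in which the singular case occurs. Table 4.1 summarizes our theorems there.

TABLE 4.1 *Worst-case behaviour over $\mathcal P_\beta$ for $p=q=2$, $a\le a_0$ and $\gamma\le\gamma_0$*

| Smoothness | Minimax rate | Rate of DEA | Limiting coverage of $I_n$ |
|---|---|---|---|
| $\beta=1$ | $n^{-1/3}$ | $n^{-1/3}$ | $0$ |
| $1<\beta<4/3$ | $n^{-\beta/(\beta+2)}$ | $n^{-\beta/(\beta+2)}$ | $0$ |
| $\beta=4/3$ | $n^{-2/5}$ | $n^{-2/5}$ | at most $C\gamma^{1/2}$ |
| $4/3<\beta\le2$ | $n^{-1+o(1)}$ | $n^{-2/5}$ | $1-\alpha$ |

In each single model of every row, DEA converges at rate $n^{-2/5}$ with the same known limit. The table therefore does not conflict with good coverage in a simulation from one frontier. The least favourable frontiers are almost linear along a segment that crosses the data, and are sharply bent across it. The two effects cancel in the determinant, so $\kappa$ does not reveal them.

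We have not determined the factor $n^{o(1)}$ in the regular case, nor the largest $\gamma$ for which Theorem 1 holds.

## References

BEDFORD, E. AND TAYLOR, B. A. (1976). The Dirichlet problem for a complex Monge–Ampère equation, *Inventiones Mathematicae*, **37**, 1–44.

CAFFARELLI, L. A. (1990). A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity, *Annals of Mathematics*, **131**, 129–134.

CAFFARELLI, L. A. (1993). A note on the degeneracy of convex solutions to Monge–Ampère equation, *Communications in Partial Differential Equations*, **18**, 1213–1217.

CAFFARELLI, L. A. AND YUAN, Y. (2022). Singular solutions to Monge–Ampère equation, *Analysis in Theory and Applications*, **38**, 121–127.

FIGALLI, A. (2017). *The Monge–Ampère Equation and Its Applications*, European Mathematical Society, Zürich.

GIJBELS, I., MAMMEN, E., PARK, B. U. AND SIMAR, L. (1999). On estimation of monotone and concave frontier functions, *Journal of the American Statistical Association*, **94**, 220–228.

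HALL, P., PARK, B. U. AND STERN, S. E. (1998). On polynomial estimators of frontiers and boundaries, *Journal of Multivariate Analysis*, **66**, 71–98.

HÄRDLE, W., PARK, B. U. AND TSYBAKOV, A. B. (1995). Estimation of non-sharp support boundaries, *Journal of Multivariate Analysis*, **55**, 205–218.

HAYAKAWA, S., LYONS, T. AND OBERHAUSER, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample, *Probability Theory and Related Fields*, **185**, 705–746.

JEONG, S.-O. (2004). Asymptotic distribution of DEA efficiency scores, Discussion Paper 0425, Institut de statistique, Université catholique de Louvain.

JEONG, S.-O. AND PARK, B. U. (2006). Large sample approximation of the distribution for convex-hull estimators of boundaries, *Scandinavian Journal of Statistics*, **33**, 139–151.

KNEIP, A., PARK, B. U. AND SIMAR, L. (1998). A note on the convergence of nonparametric DEA estimators for production efficiency scores, *Econometric Theory*, **14**, 783–793.

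KNEIP, A., SIMAR, L. AND WILSON, P. W. (2008). Asymptotics and consistent bootstraps for DEA estimators in nonparametric frontier models, *Econometric Theory*, **24**, 1663–1697.

KOROSTELEV, A. P., SIMAR, L. AND TSYBAKOV, A. B. (1995). On estimation of monotone and convex boundaries, *Publications de l'Institut de statistique des Universités de Paris*, **39**, 3–18.

MOONEY, C. (2015). Partial regularity for singular solutions to the Monge–Ampère equation, *Communications on Pure and Applied Mathematics*, **68**, 1066–1084.

POGORELOV, A. V. (1978). *The Minkowski Multidimensional Problem*, Winston, Washington.

URBAS, J. (1988). Regularity of generalized solutions of Monge–Ampère equations, *Mathematische Zeitschrift*, **197**, 365–393.
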